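# Sharp lower bounds on the exact penalty parameter for strongly convex mixed integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A norm penalty with a finite parameter closes the augmented Lagrangian duality gap of a linearly constrained mixed integer program whose objective is $\mu$-strongly convex and $L$-smooth. Bhardwaj, Narayanan and Pathapati estimate this parameter by $\mathcal O(L\beta\gamma/\mu)$, where $\beta$ depends on the continuous columns and $\gamma$ measures the size of the objective. We show that a bound in terms of $\mu,L,\gamma$ and the continuous columns alone exists if and only if those columns have complete recourse. In that case the sharp bound is $\beta\gamma\sqrt{L/\mu}$.

Our main result concerns a fixed number $n\ge2$ of integer variables and large $\gamma/\sqrt{\mu L}$. For most covering knapsack constraints with coefficients in $[1,2)$ and demand of order $\gamma/\mu$, some objective needs a parameter of order
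$$\gamma\,(L/\mu)^{\frac n{n+1}}\,(\gamma/\mu)^{\frac{n(n-1)}{n+1}},$$
although $\beta=1$. We prove a matching upper bound, simultaneously for all objectives, at most shifts of the right-hand side. It assumes bounded coefficients, a Slater condition at scale $\gamma/\mu$, and full row rank of the continuous part of the dualized constraints.

## 1. Introduction

Let $X$ be the set of points of $\mathbb Z^n\times\mathbb R^k$ in a polyhedron, and let $f$ be convex. We study the problem
$$\textbf{(P)}\qquad z_{IP}=\min\{f(x): Ax=b,\ x\in X\}.$$
Dualizing $Ax=b$ with a linear multiplier usually leaves a gap. The sharp augmented Lagrangian dual also charges for the norm of the residual:
$$z^{LD+}_\rho=\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in X}\ \big(f(x)+\lambda^\top(b-Ax)+\rho\|b-Ax\|\big)\le z_{IP}.$$
The parameter $\rho$ is *exact* if equality holds.

Exact norm penalties for rational mixed integer linear programs go back to Blair and Jeroslow [5]. Boland and Eberhard [6] and Feizollahi, Ahmed and Sun [10] developed the augmented Lagrangian theory for this class. Gu, Ahmed and Dey [11] obtained an exact parameter of polynomial encoding size for rational convex quadratic programs. Lefebvre and Schmidt [13] treat nonconvex problems under compactness and regularity assumptions. Peng, Kasimbeyli, Flores-Bazán and Yao [14] characterize the smallest exact parameter of an individual instance through its value function. Lower bounds for the related question of sensitivity in integer linear programming appear in [3].

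Bhardwaj, Narayanan and Pathapati [4] prove exactness for convex objectives under boundedness or recession conditions. For $\mu$-strongly convex, $L$-smooth objectives they also state the estimate
$$\rho=\mathcal O(L\beta\gamma/\mu)\tag{1.1}$$
[4, Theorem 3.3], with $\beta$ and $\gamma$ as recalled in Section 2. Such a formula is attractive because it can be evaluated without solving (P). The proof in [4] bounds the slope of the value function on a ball of some radius $\delta$ about the origin. However, the passage to a global parameter in [4, Lemma 4.5] also involves the integrality gap divided by $\delta$, and this term does not appear in (1.1).

We ask how good a formula of this kind can be, even if it may use all the constraint data and the multiplier is chosen optimally. We show that (1.1) cannot hold with a constant depending only on the dimensions and the continuous columns. It already fails for a typical knapsack constraint. There we determine the correct order in $\mu$, $L$ and $\gamma$, and we prove that the same order suffices for a broad class of systems at most right-hand sides. The existence theorems of [4] are unaffected. We know of no earlier matching bounds in these parameters.

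Section 2 defines the quantity to be estimated, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

Write $x=(z,y)$, where $z$ is the integer part and $y$ the continuous part. Then (P) reads
$$\textbf{(MICP)}\qquad\begin{aligned} z_{IP}=\text{minimize}\quad& f(z,y)\\ \text{subject to}\quad& A_Iz+A_Cy=b,\\ &E_Iz+E_Cy\le d,\\ &(z,y)\in\mathbb Z^n\times\mathbb R^k.\end{aligned}$$
The last two lines define $X$, and the $m\ge1$ equations are dualized. We assume feasibility and allow real data. The *residual* of $x$ is $u=Ax-b$. Set
$$\rho^*(f)=\inf\{\rho\ge0: z^{LD+}_\rho=z_{IP}\}.$$

As in [4], $\beta$ is the maximum of $\|B^{-1}\|_F$ over the invertible submatrices $B$ of $[A_C^\top\ \ {-A_C^\top}\ \ {-E_C^\top}]$. For a differentiable, $\mu$-strongly convex $f$, put
$$\gamma(f)=2\|\nabla f(0)\|+\sqrt{\|\nabla f(0)\|^2+2\mu\,(z_{IP}-f(0))}.$$
In [4] the value of any feasible point may stand in place of $z_{IP}$. We use an optimal point.

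Fix $0<\mu\le L$ and $\gamma>0$. Call $f$ *admissible* if it is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\gamma(f)\le\gamma$. For given constraints, define
$$\bar\rho=\sup\{\rho^*(f): f\text{ admissible}\}.$$
Every valid formula for an exact parameter in terms of the constraints and $\mu,L,\gamma$ must return at least $\bar\rho$.

### 2.1. Notation

Vector norms are Euclidean, $\mathbf 1$ is the all-ones vector, $e_1$ is the first unit vector, and $(\cdot)_+$ is the positive part. Throughout,
$$R=\frac\gamma\mu,\qquad r=\frac{\gamma}{\sqrt{\mu L}},\qquad \Psi=L\,R^{n-1}r^{\frac2{n+1}}=\gamma\Big(\frac L\mu\Big)^{\frac n{n+1}}\Big(\frac\gamma\mu\Big)^{\frac{n(n-1)}{n+1}}.$$
Thus $r\le R$ and $Lr=\gamma\sqrt{L/\mu}$. It follows that
$$Lr/\Psi\le r^{-n(n-1)/(n+1)}.\tag{2.1}$$

For a right-hand side $v=(v_A,v_E)$, let
$$Y(v)=\{y: A_Cy=v_A,\ E_Cy\le v_E\},\qquad D=\{v:Y(v)\neq\emptyset\}.$$
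The set $D$ is a polyhedral cone. If $A_C$ has full row rank, then $(0,\mathbf 1)\in\operatorname{int}D$. The pair $(A_C,E_C)$ has *complete recourse* if $\{A_Cy:E_Cy\le0\}=\mathbb R^m$. Finally, $M_I$ denotes $A_I$ stacked on $E_I$.

## 3. Main results

The first theorem identifies the continuous columns for which a bound of the form (1.1) is possible.

**Theorem 3.1.** *Fix $A_C$ and $E_C$.*

*(a) If they have complete recourse, then $\bar\rho\le\beta\gamma\sqrt{L/\mu}$ for all $A_I,E_I,b,d$. For any given $\mu\le L$, the constant $1$ is best possible over the systems with complete recourse.*

*(b) Otherwise, let $n=2$ and $f(x)=\frac12\|x\|^2$, so that $\mu=L=1$. There are rational $A_I,E_I,b,d$ for which $\gamma(f)\le\sqrt2$ and $\rho^*(f)$ is arbitrarily large.*

Part (b) uses specially chosen data, so one might still hope that (1.1) describes typical constraints. Our main lower bound rules this out. It concerns the covering knapsack problem
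$$\textbf{(KP)}\qquad\begin{aligned}\text{minimize}\quad& f(z,y)\\ \text{subject to}\quad& a^\top z-y=b,\\ &(z,y)\in\mathbb Z^n_+\times\mathbb R_+,\end{aligned}$$
for which $\beta=1$.

**Theorem 3.2.** *Let $n\ge2$ and $0<\varepsilon<1$. There are $c,r_0>0$, depending only on $n$ and $\varepsilon$, with the following property. Whenever $r\ge r_0$, there is a set $\mathcal G\subseteq[1,2)^n$ of measure at least $1-\varepsilon$ such that the constraints of (KP) satisfy*
$$\bar\rho\ge c\,\Psi\qquad\text{for all }a\in\mathcal G\text{ and all }b\in[R/20,\,R/10].$$
*For each integer $W\ge R^n$, the set $\mathcal G$ contains at least a fraction $1-\varepsilon$ of the rational vectors in $W^{-1}\mathbb Z^n\cap[1,2)^n$.*

The ratio of $\Psi$ to $L\beta\gamma/\mu$ is $R^{n-2}r^{2/(n+1)}$, which tends to infinity with $r$. The next theorem shows that, in the class it describes, no choice of integer columns forces a larger order at more than a small fraction of the right-hand sides.

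**Theorem 3.3.** *Let $n\ge1$ and let $A_C$ have full row rank. Fix $\omega\in\operatorname{int}D$ and $\chi\ge1$. There are $C,r_0>0$, depending only on $n,A_C,E_C,\omega,\chi$, with the following property. Suppose that $r\ge r_0$, that $\|M_I\|\le\chi$, and that*
$$(b,d)-M_I\bar z-(R/\chi)\,\omega\in D\quad\text{for some }\bar z\in\mathbb R^n\text{ with }\|\bar z\|\le\chi R.\tag{3.1}$$
*Let $0<\varepsilon<1$. For every $s\in[0,1]$ outside a finite union of intervals of total length at most $\varepsilon$, the constraints of (MICP) with right-hand side $(b,d)+s\omega$ satisfy*
$$\bar\rho\le C\,\Psi/\varepsilon.$$
*The multiplier $\lambda=0$ suffices for this bound.*

For $\omega=(0,\mathbf 1)$, condition (3.1) asks for a point of the continuous relaxation with $\|\bar z\|\le\chi R$ at which every inequality has slack at least $R/\chi$. The rank condition holds whenever the dualized constraints are inequalities written with slack variables. It excludes dualized equations in the integer variables alone. No arithmetic condition is imposed on $M_I$, and one exceptional set serves all admissible objectives.

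**Corollary 3.4.** *In Theorem 3.2, take $r_0$ large enough. For each $a\in\mathcal G$, and all $b\in[R/20,R/10]$ outside a set of relative measure at most $\varepsilon$, we have $c\Psi\le\bar\rho\le C\Psi$. The constants depend only on $n$ and $\varepsilon$.*

For example, with two integer variables and $\mu=L=1$, the order is $\gamma^{5/3}$.

*Remark 3.5.* The factor $R^{n(n-1)/(n+1)}$ in $\Psi$ is also the order of the number of vertices of the integer hull of a ball of radius $R$ [1, 2]. We do not use those results, but Lemma 4.8 is in the same spirit. Its device of examining a set from a distance recalls Dudley's approximation of convex bodies [9].

*Remark 3.6.* Some lower bound on $W$ is needed in Theorem 3.2. Suppose $a$ and $b$ have common denominator $W$. A deficit $\delta=b-a^\top z>0$ is then removed by increasing $z_1$ by $\lceil\delta\rceil\le W\delta$. Hence every $x\in X$ lies within $3W|u|$ of a feasible point, and Lemma 4.1 gives $\bar\rho\le3W\gamma\sqrt{L/\mu}$. The theorem requires only $\mathcal O(n\log R)$ bits per coefficient.

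## 4. Proofs of the Theorems

### 4.1. Preliminary Lemmas

**Lemma 4.1.** *Let $f$ be admissible and put $\hat f=\min\{f,z_{IP}\}$.*

*(i) If $f(x)\le z_{IP}$, then $\|x\|\le R$ and $\|\nabla f(x)\|\le Lr$.*

*(ii) The function $\hat f$ is $Lr$-Lipschitz. For each $x$ there is $\xi$ with $\|\xi\|\le Lr$ such that*
$$\hat f(x+h)\le\hat f(x)+\xi^\top h+\tfrac L2\|h\|^2\quad\text{for all }h.\tag{4.1}$$

*Proof.* (i) Strong convexity gives $\frac\mu2\|x\|^2-\|\nabla f(0)\|\,\|x\|\le z_{IP}-f(0)$. Solving for $\|x\|$, as in [4], yields $\|x\|\le R$. Strong convexity also gives $\min f\ge f(0)-\|\nabla f(0)\|^2/(2\mu)$, where the minimum is unconstrained. Thus $z_{IP}-\min f\le\gamma^2/(2\mu)$. By smoothness,
$$\|\nabla f(x)\|^2\le2L\,(f(x)-\min f)\le L\gamma^2/\mu=(Lr)^2.$$

(ii) Take $\xi=\nabla f(x)$ if $f(x)<z_{IP}$, and $\xi=0$ otherwise. This gives (4.1). For the Lipschitz bound, apply (4.1) to $j$ equal pieces of a segment and let $j\to\infty$. ∎

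Note that $\hat f=z_{IP}$ at every feasible point. So $\rho$ is exact, with $\lambda=0$, if each $x\in X$ with residual $u$ admits a feasible $x'$ with $\hat f(x')\le\hat f(x)+\rho\|u\|$.

Our lower bounds use the easy half of the primal description of the dual in [6, 10].

**Lemma 4.2.** *Suppose $x^1,x^2\in X$ have residuals satisfying $(1-\theta)u^1+\theta u^2=0$, where $\theta\in[0,1]$. Then*
$$z^{LD+}_\rho\le(1-\theta)f(x^1)+\theta f(x^2)+2\rho(1-\theta)\|u^1\|.$$

*Proof.* For each $\lambda$, bound the infimum over $X$ by the weighted average of the values at $x^1$ and $x^2$. The multiplier terms cancel, and $\theta\|u^2\|=(1-\theta)\|u^1\|$. ∎

### 4.2. Proof of Theorem 3.1

(a) This is the classical combination of a Lipschitz constant with an error bound; see [8]. Let $x\in X$ have residual $u$. By complete recourse, $Y(-u,0)$ is nonempty. A minimal face of it is defined by linearly independent tight rows. Choose an invertible column submatrix $B$ of these rows and set the other coordinates to zero. This gives $y'\in Y(-u,0)$ with $\|y'\|\le\|B^{-1}\|_F\|u\|\le\beta\|u\|$. The point $x+(0,y')$ is feasible, so Lemma 4.1 gives $z_{IP}\le f(x)+\beta Lr\|u\|$.

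For sharpness, take the single constraint $2qz+y=q$, with $q$ a positive integer and no inequalities. It has complete recourse and $\beta=1$. Let $f=\frac\mu2(z-\frac12)^2+\frac L2y^2$. Then
$$z_{IP}=\tfrac\mu8+\tfrac L2q^2,\qquad\gamma(f)=\mu+\sqrt{\mu^2/4+\mu Lq^2}.$$
Apply Lemma 4.2 to $(0,q-t)$ and $(1,t-q)$ with $\theta=\frac12$, and let $t\downarrow0$. We obtain $\rho^*(f)\ge Lq$. The ratio of $Lq$ to $\gamma(f)\sqrt{L/\mu}$ tends to $1$ as $q\to\infty$.

(b) The cone $\{A_Cy:E_Cy\le0\}$ is closed and differs from $\mathbb R^m$, so it misses a rational vector $u_0$. For rational $t>0$, consider
$$t\,u_0(2z_1+3z_2)+A_Cy=t\,u_0,\qquad E_Cy\le0.$$
No feasible point has $z=0$, while $z=(-1,1)$, $y=0$ is feasible. Hence $\frac12\le z_{IP}\le1$ and $\gamma(f)\le\sqrt2$. The points $0$ and $(e_1,0)$ of $X$ have residuals $-tu_0$ and $tu_0$. Lemma 4.2 gives $z^{LD+}_\rho\le\frac14+\rho t\|u_0\|$. Therefore $\rho^*(f)\ge1/(4t\|u_0\|)$, which is unbounded as $t\downarrow0$. ∎

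### 4.3. Proof of Theorem 3.2

We find a lattice point that misses the demand $b$ by $\mathcal O(R^{1-n})$. We then construct an objective for which every feasible point costs at least a constant times $Lr^{2/(n+1)}$ more. Both steps use the same arithmetic property of $a$, at two different scales.

For $Q\ge1$ and $0<\eta<1$, call $a\in[1,2)^n$ *$(Q,\eta)$-regular* if
$$|a^\top h|>\eta Q^{1-n}\quad\text{for all }h\in\mathbb Z^n\setminus\{0\}\text{ with }\max_{i\ge2}|h_i|\le Q.$$
The next two lemmas are standard counting and transference arguments from Diophantine approximation [7]. We prove them in the form needed.

**Lemma 4.3.** *Draw $a$ uniformly from $[1,2)^n$, or from $W^{-1}\mathbb Z^n\cap[1,2)^n$ with an integer $W\ge Q^n/\eta$. Then $a$ is $(Q,\eta)$-regular with probability at least $1-4n3^n\eta$.*

*Proof.* A violating vector $h$ has $|a^\top h|<1$. With $H=\max_{i\ge2}|h_i|$, this forces $1\le H\le Q$ and $|h_1|\le2(n-1)H+1$. There are at most $(3Q)^{n-1}$ choices of $(h_2,\dots,h_n)$, and for each of them at most $4nH$ choices of $h_1$.

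Fix $h$ and an index $i$ with $|h_i|=H$. Given the other coordinates of $a$, a violation confines $a_i$ to an interval of length $2\eta Q^{1-n}/H$. In the discrete model, $1/W\le\eta Q^{1-n}/H$. So in either model the interval has probability at most $3\eta Q^{1-n}/H$. Summing over $h$ proves the lemma. ∎

**Lemma 4.4.** *If $a$ is $(Q,\eta)$-regular, then for every $p\in\mathbb R^n$ there is $z\in\mathbb Z^n$ with*
$$|a^\top(z-p)|\le nQ^{1-n},\qquad\|z-p\|_\infty\le2n^2Q/\eta.$$

*Proof.* The symmetric convex body
$$K=\{h\in\mathbb R^n:|a^\top h|\le\eta Q^{1-n},\ |h_i|\le Q\text{ for }i\ge2\}$$
has volume $2^n\eta/a_1$ and contains no nonzero lattice point. Its successive minima are therefore at least $1$. By Minkowski's second theorem [7], their product is at most $2^n/\operatorname{vol}K\le2/\eta$. Hence $(2/\eta)K$ contains $n$ linearly independent lattice vectors.

Express $p$ in these vectors and round each coefficient to a nearest integer. This gives $z\in\mathbb Z^n$ with $z-p\in(n/\eta)K$. The first inequality follows, as does $|z_i-p_i|\le nQ/\eta$ for $i\ge2$. Finally,
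$$|z_1-p_1|\le nQ^{1-n}+2(n-1)nQ/\eta\le2n^2Q/\eta.\qquad∎$$

*Proof of Theorem 3.2.* Put
$$\eta=\min\Big\{\frac{\varepsilon}{8n3^n},\,(6n)^{1-n}\Big\},\qquad Q=\frac{\eta R}{160n^3},\qquad w=r^{\frac1{n+1}},\qquad\Delta=nQ^{1-n}.$$
Take $r_0\ge\max\{40,1/\eta\}$ so large that $Q\ge1$ and $3\Delta\le\frac12$. Let $\mathcal G$ be the set of vectors that are both $(Q,\eta)$-regular and $(w,\eta)$-regular. Both $Q^n/\eta$ and $w^n/\eta$ are at most $R^n$, so Lemma 4.3 gives both claims about the size of $\mathcal G$. Fix $a\in\mathcal G$ and $b\in[R/20,R/10]$.

*Step 1: a nearly feasible point.* Apply Lemma 4.4 to $p=(b-2\Delta)\mathbf 1/(a^\top\mathbf 1)$. Each coordinate of $p$ is at least $b/(4n)\ge R/(80n)=2n^2Q/\eta$. We obtain $z^\circ\in\mathbb Z^n_+$ with
$$\delta:=b-a^\top z^\circ\in[\Delta,3\Delta].$$

*Step 2: the objective.* Let $\alpha=r/(320n)$ and $t=z^\circ-\alpha a$. Define
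$$f(z,y)=\frac\mu2\big(\|z-t\|^2+y^2\big)+\frac{L-\mu}2\operatorname{dist}(z,[0,t])^2,$$
where $[0,t]$ is the segment from $0$ to $t$. Half the squared distance to a closed convex set is convex and $1$-smooth. So $f$ is $\mu$-strongly convex and $L$-smooth. Moreover,
$$0\le f(z,y)\le\tfrac L2\big(\|z-t\|^2+y^2\big).\tag{4.2}$$

We have $\alpha\|a\|\le\alpha\|a\|^2\le r/80\le b/4$. We also have $\delta\le b/4$ and $\|z^\circ\|\le a^\top z^\circ\le b$. Hence
$$\|t\|\le2b\le R/5,\qquad a^\top t\ge b/2.\tag{4.3}$$
In particular, $\|\nabla f(0)\|=\mu\|t\|\le\gamma/5$. The point $(z^\circ+e_1,\,a_1-\delta)$ is feasible, so (4.2) gives $z_{IP}\le\frac L2(3+r/80)^2$. Since $\sqrt{\mu L}=\gamma/r$,
$$\gamma(f)\le3\|\nabla f(0)\|+\sqrt{2\mu z_{IP}}\le\gamma\Big(\frac35+\frac3r+\frac1{80}\Big)\le\gamma.$$
Thus $f$ is admissible.

*Step 3: the cost of feasibility.* Put $f^\circ=f(z^\circ,0)$. If $\|h\|\le\alpha/4$, then (4.3) gives
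$$(z^\circ+h-t)^\top t=\alpha a^\top t+h^\top t\ge0.$$
The point of $[0,t]$ nearest to $z^\circ+h$ is then $t$, so
$$f(z^\circ+h,0)=\tfrac L2\|\alpha a+h\|^2=f^\circ+L\alpha\,a^\top h+\tfrac L2\|h\|^2.\tag{4.4}$$
The convex function $h\mapsto f(z^\circ+h,0)-f^\circ-L\alpha\,a^\top h$ vanishes at $0$ and equals $L\alpha^2/32$ on the sphere $\|h\|=\alpha/4$. It is therefore at least $L\alpha^2/32$ outside that sphere. Consequently, for all $h$ and $y$,
$$f(z^\circ+h,y)-f^\circ\ge L\alpha\,a^\top h+L\min\{\|h\|^2/2,\ \alpha^2/32\}.\tag{4.5}$$

Suppose $(z^\circ+h,y)$ is feasible. Then $h$ is integral and $a^\top h=\delta+y>0$.

- If $\|h\|\le w$, regularity at scale $w$ gives $\alpha\,a^\top h\ge\alpha\eta w^{1-n}=\eta w^2/(320n)$.
- If $\|h\|>w$, the minimum in (4.5) is at least $w^2/(32(320n)^2)$, because $r\ge w$.

Hence there is $c_1=c_1(n,\varepsilon)>0$ with
$$z_{IP}\ge f^\circ+c_1Lw^2.\tag{4.6}$$

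*Step 4: eliminating the multiplier.* The points $x^1=(z^\circ,0)$ and $x^2=(z^\circ+e_1,0)$ lie in $X$ and have residuals $-\delta$ and $a_1-\delta$. By (4.2) and (4.4),
$$f(x^2)-f^\circ\le L(\alpha a_1+\tfrac12)\le Lr.$$
Lemma 4.2 with $\theta=\delta/a_1$ gives $z^{LD+}_\rho\le f^\circ+\delta Lr+2\rho\delta$. Comparing with (4.6),
$$\rho^*(f)\ge\frac{c_1Lw^2}{2\delta}-\frac{Lr}2\ge\frac{c_1}{6n}\,L\,w^2Q^{n-1}-\frac{Lr}2.$$
The first term on the right equals $2c\Psi$ for some $c=c(n,\varepsilon)>0$. By (2.1), $Lr/2\le c\Psi$ once $r_0$ is large enough. Thus $\rho^*(f)\ge c\Psi$. ∎

### 4.4. Proof of Theorem 3.3

In this subsection, $c$ and $C$ denote positive constants that depend only on $n,A_C,E_C,\omega,\chi$. They may change from line to line. We take $r_0\ge1$, so that $Lr\le\Psi$ by (2.1).

As $s$ decreases, lattice points become infeasible one after another. Each can be exchanged for a remaining point at a cost of order at most $Lr$, and using only this bound would lead to the order $LrR^{n-1}$. We show that the total cost is only of order $Lr^{2/(n+1)}R^{n-1}$, even if each exchange is evaluated with its own worst objective.

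If $D$ is the whole space, Theorem 3.1(a) applies. Otherwise, write $D=\{v:\ell_j(v)\ge0\text{ for all }j\}$ with finitely many linear functionals, normalized so that $\ell_j(\omega)=1$. Put
$$v(z,s)=(b,d)+s\omega-M_Iz,\qquad\tau(z)=\max_j\big(-\ell_j(v(z,0))\big).$$
Then $Y(v(z,s))\ne\emptyset$ if and only if $\tau(z)\le s$. The function $\tau$ is convex and $C$-Lipschitz, and (3.1) says that $\tau(\bar z)\le-R/\chi$.

We use Hoffman's theorem [12]. For each matrix $G$ there is a constant $H$ such that
$$\operatorname{dist}(y,\{y':Gy'\le g\})\le H\,\|(Gy-g)_+\|$$
whenever the polyhedron is nonempty. In particular,
$$\operatorname{dist}(y,Y(v'))\le C\|v-v'\|\qquad\text{for }y\in Y(v),\ v'\in D.\tag{4.7}$$

Let $Z=\{z\in\mathbb Z^n:\|z\|\le\chi R\}$ and $S_0=\{z\in Z:\tau(z)\le0\}$. List the points of $Z$ with $0<\tau(z)\le2$ as $z^1,\dots,z^N$, so that the numbers $\tau_i=\tau(z^i)$ are nondecreasing. Put $S_i=S_0\cup\{z^1,\dots,z^i\}$.

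**Lemma 4.5.** *For $r_0$ large, $S_0$ is nonempty, and each $z\in Z$ with $\tau(z)>0$ is within distance $C(1+\tau(z))$ of $S_0$. All the points $z^i$ lie within distance $C$ of a union of at most $C$ hyperplanes. In particular, $N\le CR^{n-1}$.*

*Proof.* Rounding coordinates toward zero does not increase the norm, and changes $\tau$ by at most a constant $K$. Take $r_0\ge\chi K$. Rounding $\bar z$ then gives a point of $S_0$.

Given $z$, let $\theta=\min\{1,\chi(\tau(z)+K)/R\}$. By convexity,
$$\tau(z+\theta(\bar z-z))\le(1-\theta)\tau(z)-\theta R/\chi\le-K.$$
Rounding this point gives an element of $S_0$ within $2\chi^2(\tau(z)+K)+\sqrt n$ of $z$.

For $z=z^i$, some affine function $\ell_j(v(\cdot,0))$ is negative at $z^i$ and nonnegative at this nearby element. Its zero set is thus a hyperplane within distance $C$ of $z^i$. To bound $N$, compare the total volume of the unit cubes centered at the $z^i$ with the volume of the slabs of width $C$ about these hyperplanes, inside a ball of radius $CR$. ∎

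In particular, (MICP) is feasible for every shift $s\ge0$. The next lemma lets the continuous variables follow the integer variables linearly, up to an error of one of finitely many types.

**Lemma 4.6.** *There is a finite family $\Pi$ of nonnegative Lipschitz functions, depending only on $A_C$ and $E_C$, with the following property. To each $v\in D$ one can attach $\pi\in\Pi$ with $\pi(v)=0$, such that every $y\in Y(v)$ admits a matrix $B$ with $\|B\|\le C$ and*
$$\operatorname{dist}\big(y+B(v'-v),\,Y(v')\big)\le\pi(v')\qquad\text{for all }v'\in D.$$

*Proof.* Write $Y(v)=\{y:Gy\le Tv\}$ by doubling the equations. Each invertible submatrix $\sigma$ of $G$ of order $\operatorname{rank}G$ defines a basic solution $B_\sigma v$: make its rows tight and set the coordinates outside its columns to zero. This solution is linear in $v$.

Let $I(v)=\{\sigma:B_\sigma v\in Y(v)\}$. Every minimal face of $Y(v)$ contains one of the basic solutions. A nonempty polyhedron is the sum of its recession cone and the convex hull of one point from each minimal face [15, Chapter 8]. Hence
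$$Y(v)=\operatorname{conv}\{B_\sigma v:\sigma\in I(v)\}+\{y:Gy\le0\}.$$

Let $H$ be the Hoffman constant of $G$. Let $\Pi$ consist of the functions
$$\pi_I(v')=H\sum_{\sigma\in I}\|(GB_\sigma v'-Tv')_+\|,$$
one for each set $I$ of such submatrices. Attach $\pi_{I(v)}$ to $v$. It vanishes at $v$.

Write $y=\sum_{\sigma\in I(v)}\theta_\sigma B_\sigma v+y_0$, with convex weights $\theta_\sigma$ and $Gy_0\le0$. Take $B=\sum\theta_\sigma B_\sigma$. Then $y+B(v'-v)=\sum\theta_\sigma B_\sigma v'+y_0$. This point violates $Gy'\le Tv'$ by at most $\pi_{I(v)}(v')/H$ in norm, and Hoffman's theorem completes the proof. ∎

For $\pi\in\Pi$ and $t\in\mathbb R^n$, define
$$\Phi_\pi(t;i,s)=\min_{z\in S_i}\big\{\|t-z\|^2+r\,\pi(v(z,s))\big\},$$
$$J_i^\pi(t)=\Phi_\pi(t;i-1,\tau_i)-\Phi_\pi(t;i,\tau_i)\ge0.$$
Let $\pi_i$ be the function attached to $v(z^i,\tau_i)$. It vanishes there, so
$$J_i^{\pi_i}(t)=\big(\Phi_{\pi_i}(t;i-1,\tau_i)-\|t-z^i\|^2\big)_+.\tag{4.8}$$
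Set
$$g_i=\max\{J_i^{\pi_i}(t): r\le\|t-z^i\|\le3r\}.$$
These numbers do not depend on any objective. They nevertheless control the cost of an exchange for every objective.

**Lemma 4.7.** *Let $\hat f$ be any function with the properties in Lemma 4.1(ii), and let $y\in Y(v(z^i,\tau_i))$. There are $z\in S_{i-1}$ and $y'\in Y(v(z,\tau_i))$ with*
$$\hat f(z,y')\le\hat f(z^i,y)+CLg_i.$$

*Proof.* Take $B$ from Lemma 4.6, and take $\xi$ from (4.1) at the point $(z^i,y)$. Let $z\in S_{i-1}$ and $q=z-z^i$. Since $\tau(z)\le\tau_i$, the vector $v(z,\tau_i)=v(z^i,\tau_i)-M_Iq$ lies in $D$. So there is $y'\in Y(v(z,\tau_i))$ within distance $\pi_i(v(z,\tau_i))$ of $y-BM_Iq$.

Apply (4.1) to the displacement $(q,-BM_Iq)$, and then use the Lipschitz bound. With $C_1=1+\|BM_I\|^2\le C$, we get
$$\hat f(z,y')-\hat f(z^i,y)\le C_1L\big(p^\top q+\|q\|^2+r\,\pi_i(v(z,\tau_i))\big).\tag{4.9}$$
Here $p$ is defined by $C_1L\,p^\top q=\xi^\top(q,-BM_Iq)$ for all $q$. It is independent of $z$, and $\|p\|\le r$.

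A subgradient of $\tau$ at $z^i$ is nonzero, because $\tau(\bar z)<\tau(z^i)$. Let $\nu$ be the unit vector in its direction. Then $\nu^\top q\le0$ for all $z\in S_{i-1}$. The point $t=z^i-p/2+2r\nu$ satisfies $r\le\|t-z^i\|\le3r$, and
$$\|t-z\|^2-\|t-z^i\|^2=\|q\|^2+p^\top q-4r\,\nu^\top q\ge\|q\|^2+p^\top q.$$
Choose $z$ attaining $\Phi_{\pi_i}(t;i-1,\tau_i)$. By (4.8), the expression in parentheses in (4.9) is at most $J_i^{\pi_i}(t)\le g_i$. ∎

**Lemma 4.8.** *We have $\sum_ig_i^{(n+1)/2}\le CrR^{n-1}$, and consequently $L\sum_ig_i\le C\Psi$.*

*Proof.* We integrate the functions $J_i^\pi$ over $t$ and estimate the result from both sides.

*Estimate from above.* Each $\Phi_\pi(t;i,s)$ is $Cr$-Lipschitz in $s$, and $0<\tau_1\le\dots\le\tau_N\le2$. Telescoping gives
$$\sum_iJ_i^\pi(t)\le\Phi_\pi(t;0,0)-\Phi_\pi(t;N,0)+Cr.$$
Suppose $\pi=\pi_j$, and let $z$ attain $\Phi_\pi(t;N,0)$. Since $\pi_j(v(z^j,0))\le C$, comparison with $z^j$ gives $\|t-z\|^2\le\|t-z^j\|^2+Cr$. By Lemma 4.5, some point of $S_0$ lies within distance $C$ of $z$. Use that point to bound $\Phi_\pi(t;0,0)$. As $r\ge1$, we obtain
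$$\sum_iJ_i^{\pi_j}(t)\le C\big(r+\|t-z^j\|\big)\qquad\text{for all }j\text{ and }t.\tag{4.10}$$
In particular, $g_j\le Cr$.

*Estimate from below.* Suppose $g_i>0$, and let $t_i$ attain it. Consider the cylinder
$$\Gamma_i=\Big\{z^i+\theta(t_i-z^i)+h:\ \tfrac13\le\theta\le\tfrac23,\ \ h\perp(t_i-z^i),\ \ \|h\|^2\le g_i/18\Big\}.$$
Its volume is at least $c\,r\,g_i^{(n-1)/2}$. Since $g_i\le Cr$, it lies in the ball of radius $C_2r$ about $z^i$, for a constant $C_2$.

For $z\in S_{i-1}$, put $q=z-z^i$ and $P=r\,\pi_i(v(z,\tau_i))\ge0$. By (4.8) at $t_i$,
$$\|q\|^2+P-2q^\top(t_i-z^i)\ge g_i.$$
So for $t\in\Gamma_i$,
$$\begin{aligned}\|t-z\|^2+P-\|t-z^i\|^2&=\|q\|^2+P-2\theta\,q^\top(t_i-z^i)-2q^\top h\\&\ge\theta g_i+(1-\theta)\|q\|^2-2\|q\|\,\|h\|\\&\ge g_i/3-3\|h\|^2\ \ge\ g_i/6.\end{aligned}$$
Thus $J_i^{\pi_i}\ge g_i/6$ on $\Gamma_i$.

*Comparison.* For $\pi\in\Pi$, let $\Omega_\pi$ be the union of the balls of radius $C_2r$ about the points $z^i$ with $\pi_i=\pi$. By Lemma 4.5 and $1\le r\le R$, its volume is at most $CrR^{n-1}$. By (4.10), $\sum_iJ_i^\pi\le Cr$ on $\Omega_\pi$. Hence
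$$c\,r\sum_{i:\,\pi_i=\pi}g_i^{(n+1)/2}\le\int_{\Omega_\pi}\sum_iJ_i^\pi(t)\,dt\le Cr^2R^{n-1}.$$
Summing over the finite family $\Pi$ proves the first claim. Hölder's inequality and $N\le CR^{n-1}$ then give
$$\sum_ig_i\le N^{\frac{n-1}{n+1}}\Big(\sum_ig_i^{\frac{n+1}2}\Big)^{\frac2{n+1}}\le C\,R^{n-1}r^{\frac2{n+1}}.\qquad∎$$

*Proof of Theorem 3.3.* Put $\Lambda=(2/\varepsilon)\sum_ig_i$. Call $s\in[0,1]$ *exceptional* if
$$\sum_{j:\,s<\tau_j\le\tau_i}g_j>\Lambda(\tau_i-s)\qquad\text{for some }i\text{ with }\tau_i>s.$$
Between consecutive values $\tau_j$, these conditions are linear in $s$. The exceptional set is therefore a finite union of intervals. It is empty if $\Lambda=0$.

For $\Lambda>0$, we bound its length by the covering argument behind the Hardy–Littlewood maximal inequality. Place mass $g_j$ at $\tau_j$. Each exceptional point lies in an open interval whose mass exceeds $\Lambda$ times its length. A compact set of exceptional points has a finite cover by such intervals in which no point is covered more than twice. Its measure is thus at most $2\sum_jg_j/\Lambda=\varepsilon$, and the same bound follows for the whole exceptional set.

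Fix a nonexceptional $s$ and an objective $f$ that is admissible for the right-hand side $(b,d)+s\omega$. From now on, $X$, $z_{IP}$ and residuals refer to this right-hand side. Let $x=(z,y)\in X$ have residual $u$. We claim that
$$z_{IP}\le f(x)+CL(r+\Lambda)\|u\|.\tag{4.11}$$
We may assume $f(x)<z_{IP}$, so that $z\in Z$ by Lemma 4.1. Since $y\in Y(v(z,s)+(u,0))$, we have
$$\tau(z)-s\le C\|u\|.\tag{4.12}$$

*Case 1: $\tau(z)\le s$.* By (4.7), there is a feasible point within $C\|u\|$ of $x$. Lemma 4.1 gives (4.11).

*Case 2: $\tau(z)>2$.* Here $1+\tau(z)\le3(\tau(z)-s)\le C\|u\|$. Lemma 4.5 and (4.7) again give a feasible point within $C\|u\|$ of $x$.

*Case 3: $z=z^i$ with $\tau_i>s$.* By (4.7) and (4.12), we can move $y$ into $Y(v(z^i,\tau_i))$ by a distance at most $C\|u\|$. Apply Lemma 4.7 to replace the integer part by some $z'\in S_{i-1}$. Put $s'=\max\{s,\tau(z')\}$. By (4.7), we can then move the continuous part into $Y(v(z',s'))$ by a distance at most $C(\tau_i-s')$.

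If $s'=s$, the resulting point is feasible. Otherwise $z'=z^{i'}$ with $i'<i$ and $s'=\tau_{i'}>s$, and we repeat the exchange from there. The indices strictly decrease, so the process ends at a feasible point. The differences $\tau_i-s'$ telescope. The total increase of $\hat f$ is therefore at most
$$CLr\|u\|+CLr(\tau_i-s)+CL\sum_{j:\,s<\tau_j\le\tau_i}g_j.$$
Since $s$ is not exceptional, the last sum is at most $\Lambda(\tau_i-s)$. Now (4.12) gives (4.11).

Finally, $Lr\le\Psi$, and $L\Lambda\le C\Psi/\varepsilon$ by Lemma 4.8. So (4.11) shows that $C\Psi/\varepsilon$ is exact with $\lambda=0$. ∎

*Proof of Corollary 3.4.* Only the upper bound remains. Order the rows of (KP) as $a^\top z-y=b$, $-y\le0$, $-z\le0$. Then
$$D=\{(v_0,v_1,v'):v_0\le v_1,\ v'\ge0\},$$
and $\omega=(-1,0,\frac12\mathbf 1)$ is an interior point. For $b\le R/10$, the hypotheses of Theorem 3.3 hold with $\chi=3\sqrt n$ and $\bar z=R\mathbf 1$.

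A shift by $s\in[0,1]$ replaces $b$ by $b-s$, and replaces $z\ge0$ by $z\ge-\frac s2\mathbf 1$. The second change does not alter $X$. Cover $[R/20,R/10]$ by at most $R/10$ intervals $[b-1,b]$ with $b\le R/10$, and apply Theorem 3.3 with $\varepsilon/2$ to each. The exceptional demands have total length at most $\varepsilon R/20$. ∎

### 4.5. A Special Case: One Fixed Constraint

In Theorem 3.2 the constraints vary with $\gamma$. With real coefficients, a single explicit constraint works for all large $\gamma$. For real data, therefore, even a constant depending on the whole constraint system cannot restore linear growth in $\gamma$.

**Proposition 4.9.** *Let $n\ge2$ and $\mu=L=1$. Consider the constraints*
$$z_1+2^{1/n}z_2+\dots+2^{(n-1)/n}z_n-y=0,\qquad(z,y)\in\mathbb Z^n\times\mathbb R_+.$$
*There is $c=c(n)>0$ such that $\bar\rho\ge c\,\gamma^{1+n(n-1)/(n+1)}$ for all sufficiently large $\gamma$.*

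*Proof.* Let $a$ be the coefficient vector of $z$. We use the classical norm argument [7]. Let $Q\ge1$, and suppose $h\in\mathbb Z^n\setminus\{0\}$ satisfies $\max_{i\ge2}|h_i|\le Q$ and $|a^\top h|<1$. Then $\|h\|_1\le3nQ$. The number $a^\top h$ is a nonzero algebraic integer in the field $\mathbb Q(2^{1/n})$, which has degree $n$. Its images under the other $n-1$ embeddings have modulus less than $6nQ$, and the product of all $n$ images is a nonzero integer. Hence $|a^\top h|>(6nQ)^{1-n}$. So $a$ is $(Q,\eta)$-regular for every $Q\ge1$ and every $\eta\le(6n)^{1-n}$.

Now follow the proof of Theorem 3.2 with $\varepsilon=\frac12$, $b=0$ and $R=r=\gamma$. The range of $b$ was used there only for three purposes.

- It gave $z^\circ\ge0$, which is no longer required.
- It gave $\|t\|\le R/5$. Here $\|p\|\le1$, so $\|t\|\le1+R/80+r/80\le R/5$.
- It gave the identity (4.4), which now holds for all $h$ because $L=\mu$.

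The remaining steps are unchanged and give $\bar\rho\ge c\Psi=c\,\gamma^{1+n(n-1)/(n+1)}$. ∎

## References

[1] G. E. Andrews, *A lower bound for the volume of strictly convex bodies with many boundary lattice points*, Trans. Amer. Math. Soc., 106 (1963).

[2] I. Bárány and D. G. Larman, *The convex hull of the integer points in a large ball*, Math. Ann., 312 (1998).

[3] S. Berndt, K. Jansen, and A. Lassota, *Tightness of sensitivity and proximity bounds for integer linear programs*, arXiv:2010.09255, 2020.

[4] A. Bhardwaj, V. Narayanan, and A. Pathapati, *Exact augmented Lagrangian duality for mixed integer convex optimization*, SIAM J. Optim., 34 (2024); arXiv:2209.13326. The numbering and the definition of $\gamma$ follow the revised version.

[5] C. E. Blair and R. G. Jeroslow, *An exact penalty method for mixed-integer programs*, Math. Oper. Res., 6 (1981).

[6] N. L. Boland and A. C. Eberhard, *On the augmented Lagrangian dual for integer programming*, Math. Program., 150 (2015).

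[7] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[9] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974).

[10] M. J. Feizollahi, S. Ahmed, and A. Sun, *Exact augmented Lagrangian duality for mixed integer linear programming*, Math. Program., 161 (2017).

[11] X. Gu, S. Ahmed, and S. S. Dey, *Exact augmented Lagrangian duality for mixed integer quadratic programming*, SIAM J. Optim., 30 (2020).

[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952).

[13] H. Lefebvre and M. Schmidt, *Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization*, Optimization Online, 2024.

[14] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán, and J.-C. Yao, *Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation*, arXiv:2612.34844, 2026.

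[15] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
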